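\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathrm E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Dimension-Free Bounds on the Volume of Neighborhoods of Algebraic Sets and Decision Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An input is vulnerable when it lies close to a decision boundary. We bound the probability of this event independently of the input dimension. Our main theorem states that for every algebraic variety $V\subset\C^d$ of codimension $s$ and degree $D$, singular or not, a real standard Gaussian vector $X$ satisfies
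\[
\E\, e^{-\lambda \dist(X,V)^2/2}\le D\,(1+\lambda)^{-s/2}\qquad\text{for all }\lambda>0,
\]
with equality for linear subspaces defined over $\R$. Hence the $t$-neighborhood of $V$ has Gaussian measure at most $D(t\sqrt{e/s})^s$. This removes the dimension from the known Gaussian estimates for tubes around real algebraic sets, and it is optimal in every codimension up to the constant in the base. For conic condition numbers of degree $k$ on the unit sphere, it improves the general tail bound of order $kd/T$ to the optimal order $k\sqrt d/T$. We then localize the argument to deep networks with piecewise polynomial units, including ReLU networks with arbitrary weights. On Gaussian-smoothed data, their set of vulnerable inputs is controlled by the number of cells met by a random ellipse. Thus a decision boundary can be nearly space-filling only if this one-dimensional count is large.
\end{abstract}

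\section{Introduction}

A classifier can be trusted at an input only if small changes of the input leave its answer unchanged. Szegedy et al.\ \cite{szegedy} found that trained networks fail this test at almost every image. They suggested that misclassified inputs may be rare and yet dense. K\r{u}rkov\'a \cite{kurkova} examined this suggestion for ReLU networks with $n$ units and $d$ inputs. She proved that a random perturbation of length $r$ is unlikely to change the label, except within distance of order $r\sqrt{(\ln n)/d}$ from the set $H$ on which the units switch. She expected the share of such inputs to decrease with $d$ unless $H$ is nearly space-filling, and left the volume of this neighborhood unestimated.

The volume of a neighborhood cannot be read off from the area of a boundary, since many small or thin pieces can come close to every input while having almost no area. The question is whether high dimension helps a boundary of bounded complexity to behave in this way.

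For boundaries given by polynomials, this is the classical problem of tubes around algebraic sets. It has been studied mainly because the condition number of a numerical problem is typically the inverse distance to an algebraic set of ill-posed inputs. Renegar \cite{renegar} and Demmel \cite{demmel} treated complex data, and Demmel also stated real estimates based on unpublished work of Ocneanu. Real estimates were proved by Wongkew \cite{wongkew}, by B\"urgisser, Cucker and Lotz \cite{bcl} for hypersurfaces, by Lotz \cite{lotz} for smooth complete intersections, and by Basu and Lerario \cite{basu} in general; see also \cite{zhang}. Lezeau and Lotz \cite{lezeau} recently extended this approach to Pfaffian sets and neural networks.

All these estimates depend on the dimension. For a set of codimension $s$ defined by polynomials of degree $k$, and a point uniformly distributed in a ball of radius $R$, the bound of \cite{lotz,basu} on the probability of being within distance $t$ has the order $(Ckd\,t/R)^s$. For Gaussian data, where $R\approx\sqrt d$, it says nothing once $t$ exceeds $1/(k\sqrt d)$. Two dimension-free results point further in codimension one. Kane \cite{kane} proved the sharp bound on Gaussian surface area, which concerns the limit $t\to0$. The estimates of Kelley and Meka \cite{kelley} on derivatives of polynomials give, by Taylor expansion, a bound of order $k^3t$.

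We prove that the dimension plays no role, in any codimension. In terms of the Laplace transform of the squared distance, a variety of degree $D$ is at most $D$ times as large as a linear subspace of the same dimension (Theorem~\ref{th:main}). No smoothness is assumed, and the data may have any density whose logarithm has Hessian bounded from below. For a hypersurface of degree $k$ and standard Gaussian data, the resulting bound is $\sqrt e\,kt$, while the best possible coefficient is at least $\sqrt{2/\pi}\,k$. The proof uses no curvature integrals. It treats the complex variety as a minimal surface and lets the distribution of the real data diffuse into $\C^d$.

The total degree of all the polynomials occurring in a deep network can be exponential in the number of units, so networks need a local version of this argument. We show that a complex zero near an input produces, on average, a nearby complex zero on a random real ellipse through that input. This reduces the volume of the vulnerable set to a one-dimensional count (Theorem~\ref{th:deep}). For ReLU networks it supplies the estimate left open in \cite{kurkova}.

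Section~\ref{sec:prel} fixes notation and lists the facts we use. Section~\ref{sec:alg} starts from a single perceptron, proves the main theorem, and applies it to real algebraic sets, shallow networks and condition numbers. Section~\ref{sec:deep} treats deep networks. Section~\ref{sec:concl} returns to the hypothesis of Szegedy et al.\ and states what remains open.

\section{Preliminaries}\label{sec:prel}

We regard $\R^d$ as a subspace of $\C^d=\R^{2d}$, with the real scalar product $\langle\cdot,\cdot\rangle$, the Euclidean norm $\|\cdot\|$, the distance $\dist$, and open balls $B(w,R)$. The distance to the empty set is infinite. By $G$ and $G'$ we denote independent standard Gaussian vectors in $\R^d$, and by $\phi_u$ the density of $\sqrt u\,G$.

A random vector $X$ in $\R^d$ is {\em $\sigma$-smoothed} if $X=X_0+\sigma G$, where $X_0$ is arbitrary and independent of $(G,G')$. It is {\em $\sigma$-regular} if it has a positive density $q$ such that
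\[
\ln q(x)+\frac{\|x\|^2}{2\sigma^2}\quad\text{is convex.}
\]
Averages of log-convex functions are log-convex by H\"older's inequality, so every $\sigma$-smoothed vector is $\sigma$-regular. Vectors with independent standard logistic or Cauchy coordinates are also $\sigma$-regular, with $\sigma$ independent of $d$.

The {\em margin} of a classifier $f$ on $\R^d$ at $x$ is
\[
\mu(x):=\inf\{\|x'-x\| \;:\; f(x')\ne f(x)\}.
\]
Following \cite{kurkova}, the {\em local robustness} $\cR(f,x,r)$ is the probability that $f(x+\xi)=f(x)$, where $\xi$ is uniform on the sphere of radius $r$ centered at $0$. The {\em Heaviside function} $\vartheta$ equals $1$ on $(0,\infty)$ and $0$ elsewhere.

A {\em piecewise polynomial network} $\cN$ has $L$ layers, with $n_l\ge1$ units in layer $l$. Each unit has a real pre-activation, and its {\em state} is $\vartheta$ of the pre-activation. The {\em pattern} $\omega_l(x)$ lists the states of the units in the first $l$ layers, and $\omega_0(x)$ is empty. We make two assumptions.
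\begin{itemize}
\item The pre-activation of unit $j$ in layer $l$ is $p^{\omega}_{l,j}(x)$, where $\omega=\omega_{l-1}(x)$ and each $p^\omega_{l,j}$ is a real polynomial of degree at most $k_l$, with $k_l\ge1$.
\item The label $f_\cN(x)$ is a function of $\omega_L(x)$.
\end{itemize}
ReLU networks with a Heaviside output have $k_l=1$, also in the presence of convolutions, skip connections and max pooling. Squared and gated ReLU units give $k_l\le 2^{l-1}$. Several classes are covered by a last layer that compares the scores in pairs. The level sets of $\omega_L$ are the {\em cells}. We write $H$ for the union of their boundaries and put
\[
a(x):=\dist(x,H),\qquad\text{so that}\quad a(x)\le\mu(x).
\]

A {\em variety} of dimension $m$ and codimension $s=d-m$ is a nonempty complex algebraic set $V\subset\C^d$ all of whose irreducible components have complex dimension $m$. Its {\em degree} $D$ is the number of its points in a generic affine subspace of dimension $s$. The complex zero set $V(p)$ of a nonconstant polynomial $p$ is a variety of codimension one and degree at most $\deg p$.

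Volumes and integrals on $V$ refer to the $2m$-dimensional Hausdorff measure, for which the singular points form a null set. At a regular point, the tangent space $T$ and the normal space $T^\perp$ are complex subspaces. For a smooth function on $\R^{2d}$, let $\Delta_T$ and $\Delta_\perp$ be the traces of its Hessian on these two spaces, so that $\Delta=\Delta_T+\Delta_\perp$. For a vector field, $\mathrm{div}_T$ is the trace of its derivative on $T$. We use four classical facts; see \cite[Chapter 3]{chirka} and \cite[5.4.19]{federer}.
\begin{itemize}
\item[(F1)] For every $w\in\C^d$, $\ \vol(V\cap B(w,R))\le D\,\pi^mR^{2m}/m!$.
\item[(F2)] (Lelong) For every $w\in V$, $\ \vol(V\cap B(w,R))\ge \pi^mR^{2m}/m!$.
\item[(F3)] $V$ is area minimizing, so $\int_V \mathrm{div}_T F=0$ for every smooth compactly supported vector field $F$ on $\R^{2d}$. By (F1) and a cutoff, the same holds when $F$ and its derivative have Gaussian decay.
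\item[(F4)] (Poincar\'e--Lelong) The distributional Laplacian of $\ln|p|$ is $2\pi$ times the volume measure of $V(p)$, each component being counted with its multiplicity.
\end{itemize}
Here $\pi^mR^{2m}/m!$ is the volume of a ball of radius $R$ in $\R^{2m}$.

\section{Neighborhoods of algebraic sets}\label{sec:alg}

Consider first a perceptron $\vartheta(\langle v,x\rangle)$ with $\|v\|=1$. Its margin at $G$ is $|\langle v,G\rangle|$, whose distribution does not depend on $d$. More generally, if $V$ is a linear subspace of codimension $s$ defined by real equations, then $\dist(G,V)^2$ has the $\chi^2$ distribution with $s$ degrees of freedom, and
\begin{equation}\label{eq:linear}
\E\,e^{-\lambda\dist(G,V)^2/2}=(1+\lambda)^{-s/2}.
\end{equation}

To compare a general variety with this example, we measure how much of it lies near a point. For a variety $V$ of dimension $m$, a point $x\in\C^d$ and $u>0$, let
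\[
\Theta_u(x):=(2\pi u)^{-m}\int_V e^{-\|z-x\|^2/(2u)}\,dz .
\]
The following bounds are known. The lower one is a Gaussian form of the area estimate for minimal surfaces through a prescribed point \cite{brendle,zhu}. We include a short proof.

\begin{theorem}\label{th:density}
Let $V\subset\C^d$ be a variety of degree $D$. Then for all $x\in\C^d$ and $u>0$,
\[
e^{-\dist(x,V)^2/(2u)}\le\Theta_u(x)\le D .
\]
\end{theorem}

\begin{proof}
A nonnegative nonincreasing radial function that vanishes at infinity is a mixture of indicators of balls. So the upper bound follows from (F1).

For the lower bound, fix $x$ and $u$, and let $w$ be a point of $V$ nearest to $x$. For $v>0$ put
\[
h(z):=e^{\langle z-w,\,x-w\rangle/u},\qquad
g_v(z):=(2\pi v)^{-m}e^{-\|z-w\|^2/(2v)},\qquad
M(v):=\int_V h\,g_v .
\]
Expanding $\|z-x\|^2$ gives $\Theta_u(x)=e^{-\|x-w\|^2/(2u)}M(u)$. It remains to show that $M(u)\ge1$.

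Writing $(z-w)^T$ for the projection on $T$, we have
\[
\Delta_Tg_v=\Bigl(\frac{\|(z-w)^T\|^2}{v^2}-\frac{2m}{v}\Bigr)g_v
\le\Bigl(\frac{\|z-w\|^2}{v^2}-\frac{2m}{v}\Bigr)g_v=2\,\partial_vg_v .
\]
Apply (F3) to $F=h\nabla g_v-g_v\nabla h$, for which $\mathrm{div}_TF=h\Delta_Tg_v-g_v\Delta_Th$. Since $h$ is positive and convex,
\[
2M'(v)\ge\int_Vh\,\Delta_Tg_v=\int_Vg_v\,\Delta_Th\ge0 .
\]
By (F2), $\liminf_{v\to0}\int_{V\cap B(w,R)}g_v\ge1$ for every $R>0$. As $h$ is positive and continuous with $h(w)=1$, this gives $\liminf_{v\to0}M(v)\ge1$. Hence $M(u)\ge1$.
\end{proof}

Comparing the volume of $V$ near a point with its total volume is the method of \cite{renegar,demmel} for complex data. For real data one needs more, namely a sharp bound on how much of $V$ can lie close to $\R^d$. We obtain it from a monotonicity formula modeled on those of Huisken \cite{huisken} and Hamilton \cite{hamilton}. The decisive point is that a complex normal space is evenly divided between real and imaginary directions.

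\begin{theorem}\label{th:main}
Let $V\subset\C^d$ be a variety of codimension $s\ge1$ and degree $D$, and let $X$ be a $\sigma$-regular random vector in $\R^d$. Then:

\noindent (i) for every $\lambda>0$,
\[
\E\exp\Bigl(-\frac{\lambda\dist(X,V)^2}{2\sigma^2}\Bigr)\le D\,(1+\lambda)^{-s/2};
\]
(ii) for every $t>0$,
\[
\Prob[\dist(X,V)\le t]\le D\Bigl(\sqrt{\frac es}\;\frac t\sigma\Bigr)^{s};
\]
(iii) for every $0<b<\sqrt s$,
\[
\Prob[\dist(X,V)\le\sigma(\sqrt s-b)]\le D\,e^{-b^2}.
\]
\end{theorem}

\begin{proof}
By rescaling we may assume $\sigma=1$. Let $q$ be the density of $X$. For $u>0$ and $z\in\C^d$ put
\[
K_u(z):=(2\pi u)^{-d}\,\E\,e^{-\|z-X\|^2/(2u)}=(q*\phi_u)(\re z)\;\phi_u(\im z).
\]
This function is smooth and positive, and it solves the heat equation $\partial_uK_u=\frac12\Delta K_u$ on $\R^{2d}$. By Fubini's theorem,
\begin{equation}\label{eq:fubini}
\E\,\Theta_u(X)=(2\pi u)^s\int_VK_u .
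\end{equation}

We first bound the Hessian of $\ln K_u$ from below. Write $q=\psi\,\phi_1$ with $\psi$ log-convex. Completing the square gives
\[
(q*\phi_u)(x)=\phi_{1+u}(x)\;\E\,\psi\Bigl(\frac{x}{1+u}+\sqrt{\frac u{1+u}}\;G\Bigr),
\]
and the last factor is log-convex in $x$. Therefore, for every $\nu\in\C^d$,
\[
\nabla^2\ln K_u(\nu,\nu)\ge-\frac{\|\re\nu\|^2}{1+u}-\frac{\|\im\nu\|^2}{u}.
\]
At a regular point of $V$, the space $T^\perp$ has a real orthonormal basis of the form $\nu_1,i\nu_1,\dots,\nu_s,i\nu_s$. Multiplication by $i$ exchanges $\|\re\nu\|$ and $\|\im\nu\|$. Summing over this basis, we get
\begin{equation}\label{eq:normal}
\Delta_\perp K_u\ge K_u\,\Delta_\perp\ln K_u\ge-s\Bigl(\frac1{1+u}+\frac1u\Bigr)K_u .
\end{equation}

Next we differentiate $\int_VK_u$. Locally uniformly in $u$, the derivatives of $e^{-\|z-x\|^2/(2u)}$ of order at most two are bounded by a multiple of a wider Gaussian centered at $x$. By (F1), its integral over $V$ is bounded uniformly in $x$. So derivatives, the expectation over $X$ and the integral over $V$ can be interchanged. Applying (F3) to the gradient of each Gaussian and averaging, we obtain $\int_V\Delta_TK_u=0$. With (\ref{eq:normal}) this gives
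\[
\frac{d}{du}\int_VK_u=\frac12\int_V\Delta_\perp K_u\ge-\frac s2\Bigl(\frac1{1+u}+\frac1u\Bigr)\int_VK_u .
\]
Thus $(u(1+u))^{s/2}\int_VK_u$ is nondecreasing in $u$. By (\ref{eq:fubini}), so is
\[
I(u):=\Bigl(1+\frac1u\Bigr)^{s/2}\E\,\Theta_u(X).
\]
The upper bound in Theorem~\ref{th:density} shows that $\lim_{u\to\infty}I(u)\le D$. Hence $I(u)\le D$ for every $u$. The lower bound in Theorem~\ref{th:density}, with $u=1/\lambda$, now gives (i).

By (i) and Markov's inequality,
\[
\Prob[\dist(X,V)\le t]\le D\,e^{\lambda t^2/2}(1+\lambda)^{-s/2}.
\]
The choice $\lambda=s/t^2$ gives (ii). For (iii), let $t=\sqrt s-b$, $\beta=b/\sqrt s$ and $1+\lambda=s/t^2$. The logarithm of $e^{\lambda t^2/2}(1+\lambda)^{-s/2}$ is then $s\bigl(\beta-\beta^2/2+\ln(1-\beta)\bigr)\le-s\beta^2=-b^2$.
\end{proof}

To see how sharp the theorem is, take $X=G$. By (\ref{eq:linear}), part (i) is an equality for every $\lambda$ when $V$ is a linear subspace defined over $\R$. The factor $D$ cannot be lowered for any $D$. Indeed, let $V=\{y_1,\dots,y_D\}\times\C^{m}$ with distinct $y_j\in\R^s$. As $\lambda\to\infty$, the ratio of the two sides of (i) tends to $\frac1D\sum_je^{-\|y_j\|^2/2}$, which can be arbitrarily close to $1$.

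Part (ii) has the right order in the whole range where it is nontrivial. Let $A$ consist of the midpoints of $k$ equal subintervals of $[-1,1]$, and let $V=A^s\times\C^m$, so that $D=k^s$. If each of the first $s$ coordinates of $G$ is within $t/\sqrt s$ of $A$, then $\dist(G,V)\le t$. The standard normal density exceeds $0.24$ on $[-1,1]$, so
\begin{equation}\label{eq:grid}
\Prob[\dist(G,V)\le t]\ge\Bigl(\frac{0.48\,kt}{\sqrt s}\Bigr)^s\qquad\text{whenever }kt\le\sqrt s .
\end{equation}
Part (ii) gives the same expression with $\sqrt e<1.65$ in place of $0.48$.

A real zero set can have much larger codimension than the complex zero set of the same equations. The next result uses the real codimension. The deformation to complete intersections in its proof is a variant of the one of Basu and Lerario \cite{basu}.

\begin{theorem}\label{th:real}
Let $Z\subset\R^d$ be the common zero set of finitely many real polynomials of degree at most $k$, where $k\ge 1$, and suppose that $\dim Z\le d-s$ with $1\le s\le d$. Then (i)--(iii) of Theorem~\ref{th:main} hold with $Z$ in place of $V$ and $D=(2k)^s$. In particular, for every $\sigma$-regular $X$ and $t>0$,
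\[
\Prob[\dist(X,Z)\le t]\le\Bigl(\frac{2\sqrt e\;kt}{\sigma\sqrt s}\Bigr)^s .
\]
\end{theorem}

\begin{proof}
Assume that $Z$ is nonempty and let $m=d-s$. The Zariski closure of $Z$ in $\C^d$ has dimension at most $m$ \cite[Section 2.8]{bcr}. So its points at infinity form a set of dimension at most $m-1$ in $\C\mathrm P^{d-1}$, which a generic $s$-dimensional linear subspace of $\C^d$ avoids. This subspace can be chosen real, because real subspaces are Zariski dense in the Grassmannian. Each of its translates meets the closure of $Z$ in an algebraic set without points at infinity, that is, in a finite set. Hence there are orthonormal coordinates $(y,v)\in\R^m\times\R^s$ such that $\{v:(y,v)\in Z\}$ is finite for every $y$.

Let $Q$ be the sum of the squares of the defining polynomials. For $\varepsilon>0$ put
\[
Q_\varepsilon:=Q+\varepsilon\sum_{j=1}^sv_j^{2k+1},\qquad
V_\varepsilon:=\Bigl\{(y,v)\in\C^d:\frac{\partial Q_\varepsilon}{\partial v_1}=\dots=\frac{\partial Q_\varepsilon}{\partial v_s}=0\Bigr\}.
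\]
The $j$-th equation is $(2k+1)\varepsilon v_j^{2k}$ plus terms of degree less than $2k$. So for each $y\in\C^m$ the set of solutions $v$ is bounded, and hence finite. Thus $\dim V_\varepsilon\le m$. As there are only $s$ equations, every component has dimension exactly $m$. By B\'ezout's inequality, the degree is at most $(2k)^s$.

Let $(y_0,v_0)\in Z$. The nonnegative function $Q(y_0,\cdot)$ on $\R^s$ vanishes at $v_0$ and is positive on every sufficiently small sphere around $v_0$. Fix such a sphere. For all small $\varepsilon$, the function $Q_\varepsilon(y_0,\cdot)$ has a local minimum inside it, and this gives a point of $V_\varepsilon$. Therefore
\[
\limsup_{\varepsilon\to0}\dist(x,V_\varepsilon)\le\dist(x,Z)\qquad\text{for every }x\in\R^d .
\]
Theorem~\ref{th:main}(i) for $V_\varepsilon$ and Fatou's lemma give (i) for $Z$. Parts (ii) and (iii) follow from (i) as before.
\end{proof}

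The set in (\ref{eq:grid}) is defined by polynomials of degree $k$. So the displayed bound in Theorem~\ref{th:real} is optimal up to the constant $2\sqrt e$.

Our first application is to shallow networks of polynomial threshold units. The case of one unit covers polynomial kernel classifiers with any number of support vectors.

\begin{corollary}\label{co:shallow}
Let $f(x)$ be any function of $\vartheta(p_1(x)),\dots,\vartheta(p_n(x))$, where $p_1,\dots,p_n$ are nonconstant real polynomials. Then for every $\sigma$-regular $X$ and $t>0$,
\[
\Prob[\mu(X)\le t]\le\frac{\sqrt e\;t}{\sigma}\sum_{j=1}^n\deg p_j .
\]
\end{corollary}

\begin{proof}
The label is constant on every real ball that avoids $V=V(p_1\cdots p_n)$. So $\mu(x)\ge\dist(x,V)$, and Theorem~\ref{th:main}(ii) applies with $s=1$.
\end{proof}

For example, a single unit of degree $k$ has median margin at least $0.3/k$ on standard Gaussian data. By Gaussian isoperimetry, a classifier with two equiprobable classes has median margin at most $0.68$ (see \cite{fawzi}). So for balanced classifiers of fixed degree, isoperimetry gives the true order of the margin in every dimension.

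The second application concerns the unit sphere. Let $\Sigma\subset\R^d$ be a cone of ill-posed inputs of a numerical problem. Its {\em conic condition number} is $\mathcal C(x):=\|x\|/\dist(x,\Sigma)$.

\begin{corollary}\label{co:sphere}
Let $U$ be uniform on the unit sphere of $\R^d$.

\noindent (i) If the set $Z$ in Theorem~\ref{th:real} is a cone, then for every $\varepsilon>0$,
\[
\Prob[\dist(U,Z)\le\varepsilon]\le\bigl(2k\varepsilon\sqrt{ed/s}\,\bigr)^s .
\]
(ii) If $\Sigma$ lies in the zero set of a nonzero homogeneous polynomial $p$ of degree $k\ge1$, then for every $T>0$,
\[
\Prob[\mathcal C(U)\ge T]\le\frac{k\sqrt{ed}}{T},\qquad\text{and}\qquad
\E\ln\mathcal C(U)\le\ln(k\sqrt d)+\frac32 .
\]
\end{corollary}

\begin{proof}
Write $G=\|G\|U$ with independent factors. For a cone, $\dist(G,Z)=\|G\|\dist(U,Z)$. Integrating over $\|G\|$ turns the Laplace transform bound into
\[
\E\bigl(1+\lambda\dist(U,Z)^2\bigr)^{-d/2}\le D(1+\lambda)^{-s/2}.
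\]
Markov's inequality with $\lambda=s/(d\varepsilon^2)$ gives $\Prob[\dist(U,Z)\le\varepsilon]\le D(\varepsilon\sqrt{ed/s})^s$. Taking $D=(2k)^s$ proves (i). The same computation for the cone $V(p)$, with $s=1$ and $D\le k$, proves the tail bound in (ii). Integrating it gives the bound on the mean.
\end{proof}

The general tail bound of \cite{bcl} has the order $kd/T$. The order $k\sqrt d$ in (ii) is optimal. For $d\ge 2$ and $\Sigma=\{x:\re(x_1+ix_2)^k=0\}$ we have $\dist(x,\Sigma)\le\frac\pi{2k}(x_1^2+x_2^2)^{1/2}$, and Jensen's inequality gives $\E\ln\mathcal C(U)\ge\ln(k\sqrt d)-0.8$. The earlier results also cover uniform distributions on balls and spherical caps, which ours do not. For a ball, the factor $d$ is needed, as its own boundary sphere shows.

\section{Vulnerable inputs of deep networks}\label{sec:deep}

Corollary~\ref{co:shallow} can be applied to all the polynomials $p^\omega_{l,j}$ of a deep network at once, but there may be exponentially many of them. We shall pay only for those that occur along one curve.

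An {\em ellipse} is a curve $\gamma(\theta)=x_0+x\cos\theta+y\sin\theta$, $\theta\in[0,2\pi]$, with $x_0,x,y\in\R^d$. For a network $\cN$, let $c_l(\gamma)$ be the number of values that $\omega_l(\gamma(\theta))$ takes on sets of $\theta$ of positive length. In particular, $c_0=1$. The following count is the standard one for lines \cite{telgarsky}, adapted to ellipses.

\begin{theorem}\label{th:count}
For every piecewise polynomial network and every ellipse $\gamma$,
\[
c_l(\gamma)\le\prod_{i=1}^l(1+2k_in_i)
\qquad\text{and}\qquad
\sum_{l=1}^Lk_ln_l\,c_{l-1}(\gamma)\le\frac12\prod_{l=1}^L(1+2k_ln_l).
\]
\end{theorem}

\begin{proof}
Consider an interval on which $\omega_{l-1}\circ\gamma$ is constant. On it, each pre-activation in layer $l$ is a trigonometric polynomial of degree at most $k_l$. It either vanishes identically or has at most $2k_l$ zeros in a period. Removing the isolated zeros leaves at most $1+2k_ln_l$ intervals, and $\omega_l\circ\gamma$ is constant on each of them. The first bound follows by induction, and the second by telescoping.
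\end{proof}

A random ellipse through $x$ can miss a small component of a real zero set near $x$. The next theorem shows that it still detects the component through its complex zeros.

Let $p$ be a polynomial, $x,y\in\R^d$ and $0<\tau<1$. The function
\[
g_y(\zeta):=p\bigl(\sqrt{1-\zeta^2}\;x+\zeta y\bigr),
\]
with the principal square root, is holomorphic for $|\zeta|<1$. If $p(x)\ne0$, let
\[
J_\tau(p,x,y):=\sum_{|\zeta|<\tau,\ g_y(\zeta)=0}\ln\frac{\tau}{|\zeta|},
\]
where the zeros are counted with multiplicity. If $p(x)=0$, let $J_\tau(p,x,y):=0$.

\begin{theorem}\label{th:local}
Let $p$ be a nonconstant polynomial, and let $x\in\R^d$ satisfy $0<\dist(x,V(p))\le t$. Then for every $0<\tau<1$,
\[
\E\,J_\tau(p,x,G)\ge\frac12\int_{2t^2/\tau^2}^\infty\frac{e^{-v}}{v}\,dv .
\]
\end{theorem}

\begin{proof}
By Jensen's formula,
\begin{equation}\label{eq:jensen}
J_\tau(p,x,y)=\frac1{2\pi}\int_0^{2\pi}\ln|g_y(\tau e^{i\alpha})|\,d\alpha-\ln|p(x)| .
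\end{equation}
The integrand is at most a constant plus $\deg p\cdot\ln(1+\|y\|)$. So expectations and integrals over $\alpha$ can be interchanged below.

We compare real directions with complex ones. Let $W:=(G+iG')/2$ and
\[
\Gamma(\eta):=\sqrt{1-\tau^2\eta}\;x+\tau\bigl(W+\eta\overline W\bigr).
\]
This map is holomorphic in a neighborhood of the closed unit disc, and $\Gamma(0)=x+\tau W$. On the unit circle,
\[
W+e^{2i\alpha}\,\overline W=e^{i\alpha}G_\alpha,\qquad\text{where}\quad G_\alpha:=G\cos\alpha+G'\sin\alpha .
\]
Hence $p(\Gamma(e^{2i\alpha}))=g_{G_\alpha}(\tau e^{i\alpha})$. Since $\ln|p\circ\Gamma|$ is subharmonic or identically $-\infty$,
\[
\ln|p(x+\tau W)|\le\frac1{2\pi}\int_0^{2\pi}\ln|g_{G_\alpha}(\tau e^{i\alpha})|\,d\alpha .
\]
Each $G_\alpha$ is a real standard Gaussian vector. Taking expectations and using (\ref{eq:jensen}), we obtain
\begin{equation}\label{eq:transfer}
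\E\,J_\tau(p,x,G)\ge\Lambda(\tau^2/4)-\ln|p(x)|,
\end{equation}
where $\Lambda(u):=\E\ln|p(x+\sqrt u\,(G+iG'))|$.

The function $\Lambda$ is the value at $x$ of the heat extension of $\ln|p|$ on $\R^{2d}$. By (F4) and Theorem~\ref{th:density}, applied to $V(p)$ with $m=d-1$,
\[
\Lambda'(u)\ge\pi(2\pi u)^{-d}\int_{V(p)}e^{-\|z-x\|^2/(2u)}\,dz=\frac{\Theta_u(x)}{2u}\ge\frac{e^{-t^2/(2u)}}{2u}.
\]
Moreover, $\Lambda(u)\ge\ln|p(x)|$ for every $u>0$, because $\ln|p|$ is subharmonic. So the right side of (\ref{eq:transfer}) is at least $\int_0^{\tau^2/4}e^{-t^2/(2u)}\frac{du}{2u}$. The substitution $v=t^2/(2u)$ completes the proof.
\end{proof}

The bound in Theorem~\ref{th:local} depends neither on the dimension nor on the degree. We now average it along a random ellipse. Kane \cite{kane} used such ellipses to count sign changes, and Donnelly and Fefferman \cite{df} used Jensen's formula to bound areas of real zero sets.

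\begin{theorem}\label{th:deep}
Let $\cN$ be a piecewise polynomial network and let $X=X_0+\sigma G$ be $\sigma$-smoothed. For the random ellipse $\gamma(\theta)=X_0+\sigma(G\cos\theta+G'\sin\theta)$, put
\[
N:=\sum_{l=1}^Lk_ln_l\,\E\,c_{l-1}(\gamma).
\]
Then for every $t>0$,
\[
\Prob[\mu(X)\le t]\le\Prob[a(X)\le t]\le\frac{4Nt}{\sigma}\le\frac{2t}{\sigma}\prod_{l=1}^L(1+2k_ln_l).
\]
\end{theorem}

\begin{proof}
The first inequality holds because $a\le\mu$, and the last one follows from Theorem~\ref{th:count}. For the middle one, we condition on $X_0$, translate and rescale. So we may assume that $X=G$ and $\sigma=1$. Since $N\ge1$, we may also assume that $4t<1$. Put $\tau:=\sin4t$ and
\[
S(x,y):=\sum_{l=1}^L\sum_{j=1}^{n_l}J_\tau\bigl(p^{\,\omega_{l-1}(x)}_{l,j},x,y\bigr).
\]
We estimate $\E\,S(G,G')$ from both sides.

For the lower bound, call the polynomials in this sum {\em active} at $x$. Suppose that no nonconstant active polynomial has a zero in a real ball centered at $x$. By induction on $l$, every $\omega_l$ is then constant on this ball. So if $a(x)\le t$, some nonconstant active polynomial $p$ satisfies $\dist(x,V(p))\le t$. For almost every $x$ we also have $p(x)\ne0$, since the network has only finitely many polynomials. By concavity of the sine, $\tau\ge4t\sin1$, and hence $2t^2/\tau^2<0.18$. As $\int_{0.18}^\infty e^{-v}v^{-1}dv>1.3>4/\pi$, Theorem~\ref{th:local} gives
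\begin{equation}\label{eq:lower}
\E\,S(G,G')\ge\frac2\pi\,\Prob[a(G)\le t].
\end{equation}

For the upper bound, note that $(\gamma(\theta),\gamma'(\theta))$ has the same distribution as $(G,G')$ for every $\theta$. Therefore
\begin{equation}\label{eq:rotate}
\E\,S(G,G')=\E\,\frac1{2\pi}\int_0^{2\pi}S(\gamma(\theta),\gamma'(\theta))\,d\theta .
\end{equation}
Fix $\gamma$ and a polynomial $p$ of degree at most $k$. We claim that
\begin{equation}\label{eq:onepoly}
\int_0^{2\pi}J_\tau(p,\gamma(\theta),\gamma'(\theta))\,d\theta\le16kt .
\end{equation}
This is clear if $p\circ\gamma$ vanishes identically. Otherwise $p\circ\gamma$ has at most $2k$ complex zeros modulo $2\pi$, counted with multiplicity. For $|\zeta|<1$,
\[
\sqrt{1-\zeta^2}\;\gamma(\theta)+\zeta\gamma'(\theta)=\gamma(\theta+\arcsin\zeta),
\]
and $\arcsin$ is injective on the unit disc. So each zero $\zeta$ counted in $J_\tau$ gives a zero $\theta^*=\theta+\arcsin\zeta$ of $p\circ\gamma$ of the same multiplicity. The Taylor coefficients of $\arcsin$ are nonnegative, so for $|\zeta|<\tau$,
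\[
|\theta^*-\theta|\le\frac{|\zeta|}{\tau}\arcsin\tau=\frac{4t\,|\zeta|}{\tau}.
\]
Writing $\ln^+=\max(\ln,0)$ and summing over all complex zeros $\theta^*$, we get
\[
J_\tau(p,\gamma(\theta),\gamma'(\theta))\le\sum_{\theta^*}\ln^+\frac{4t}{|\re\theta^*-\theta|}.
\]
After integration over $[0,2\pi]$, each class of zeros modulo $2\pi$ contributes $\int_\R\ln^+(4t/|\theta|)\,d\theta=8t$. This proves (\ref{eq:onepoly}).

Apart from a null set of $\theta$, the active polynomials of layer $l$ along $\gamma$ come from a list of $n_lc_{l-1}(\gamma)$ polynomials. Since $J_\tau\ge0$, (\ref{eq:rotate}) and (\ref{eq:onepoly}) give $\E\,S(G,G')\le8Nt/\pi$. Together with (\ref{eq:lower}), this proves that $\Prob[a(G)\le t]\le4Nt$.
\end{proof}

The last bound in Theorem~\ref{th:deep} depends only on the architecture. The bound in terms of $N$ can be much smaller, and for a given trained network $N$ can be estimated by sampling ellipses.

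We can now estimate the vulnerable set of \cite{kurkova}. Theorem 4.2 of that paper states that a ReLU network with one Heaviside output and $n$ units in total satisfies
\[
\cR(f_\cN,x,r)\ge1-n\,e^{-a(x)^2d/(2r^2)}\qquad\text{for all }x\notin H .
\]
So $\cR(f_\cN,x,r)<1-\delta$ implies $a(x)\le r\sqrt{2\ln(n/\delta)/d}$. Theorem~\ref{th:deep} then gives the following.

\begin{corollary}\label{co:relu}
Let $\cN$ be a ReLU network with one Heaviside output and $n$ units in total, and let $X$ be $\sigma$-smoothed. Then for all $r>0$ and $0<\delta<1$,
\[
\Prob\bigl[\cR(f_\cN,X,r)<1-\delta\bigr]\le\frac{4Nr}{\sigma}\sqrt{\frac{2\ln(n/\delta)}{d}},
\]
where $N\le\frac12\prod_{l=1}^L(1+2n_l)$ is as in Theorem~\ref{th:deep}.
\end{corollary}

Thus for fixed layer sizes, $r$, $\sigma$ and $\delta$, the share of vulnerable inputs is $O(d^{-1/2})$, uniformly over all weights. No assumption on the shape of $H$ is needed.

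The product of the widths in Theorem~\ref{th:deep} cannot be avoided, as the usual sawtooth networks \cite{montufar,telgarsky} show. A layer of $n_l$ ReLU units can compute a map that sends each of $n_l$ equal subintervals of $[0,1]$ affinely onto $[0,1]$. Compose $L-1$ such maps, apply the result to $x_1$, and compare it with $1/2$. The label then changes at $B=\prod_{l<L}n_l$ equally spaced values of $x_1$ in $[0,1]$, so
\[
\Prob[\mu(G)\le t]\ge0.48\,Bt\qquad\text{for }t\le\frac1{2B}.
\]
Theorem~\ref{th:deep} gives the upper bound $2\cdot3^LBt$. For ReLU networks it is therefore optimal up to a factor that depends only on the depth.

\section{Conclusion}\label{sec:concl}

We determined how large the neighborhood of an algebraic set can be under Gaussian and more general regular distributions. The answer depends on the degree and the codimension, and not on the ambient dimension. In the Laplace transform form, the bound is exact. For deep piecewise polynomial networks on smoothed data, the degree is replaced by the one-dimensional count $N$.

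This gives a quantitative answer to the density hypothesis of Szegedy et al.\ \cite{szegedy} for such data. If half of the inputs have a differently labeled point within distance $t$, then $N\ge\sigma/(8t)$. Label changes can be dense at such a scale, as the sawtooth networks show, but only when the network is already complex along a random curve. Raising the input dimension alone cannot push typical margins below a fixed multiple of $\sigma/N$.

Three limitations remain. We do not know the best constant in Theorem~\ref{th:main}(ii); for hypersurfaces it lies between $\sqrt{2/\pi}$ and $\sqrt e$. The worst-case value of $N$ is very large for the architectures used in practice, so for them Theorem~\ref{th:deep} is informative only if the actual value is much smaller. Finally, sigmoidal networks and Gaussian kernels are not covered. Extending our argument to them would require bounds on the number of their complex zeros near an ellipse.

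\begin{thebibliography}{99}

\bibitem{basu} S. Basu and A. Lerario. Hausdorff approximations and volume of tubes of singular algebraic sets. {\em Math. Ann.} 387, 2023.

\bibitem{bcr} J. Bochnak, M. Coste and M.-F. Roy. {\em Real Algebraic Geometry}. Springer, 1998.

\bibitem{brendle} S. Brendle and P.-K. Hung. Area bounds for minimal surfaces that pass through a prescribed point in a ball. {\em Geom. Funct. Anal.} 27, 2017.

\bibitem{bcl} P. B\"urgisser, F. Cucker and M. Lotz. The probability that a slightly perturbed numerical analysis problem is difficult. {\em Math. Comp.} 77, 2008.

\bibitem{chirka} E. M. Chirka. {\em Complex Analytic Sets}. Kluwer, 1989.

\bibitem{demmel} J. W. Demmel. The probability that a numerical analysis problem is difficult. {\em Math. Comp.} 50, 1988.

\bibitem{df} H. Donnelly and C. Fefferman. Nodal sets of eigenfunctions on Riemannian manifolds. {\em Invent. Math.} 93, 1988.

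\bibitem{fawzi} A. Fawzi, H. Fawzi and O. Fawzi. Adversarial vulnerability for any classifier. {\em NeurIPS}, 2018.

\bibitem{federer} H. Federer. {\em Geometric Measure Theory}. Springer, 1969.

\bibitem{hamilton} R. S. Hamilton. Monotonicity formulas for parabolic flows on manifolds. {\em Comm. Anal. Geom.} 1, 1993.

\bibitem{huisken} G. Huisken. Asymptotic behavior for singularities of the mean curvature flow. {\em J. Differential Geom.} 31, 1990.

\bibitem{kane} D. M. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. {\em Comput. Complexity} 20, 2011.

\bibitem{kelley} Z. Kelley and R. Meka. Random restrictions and PRGs for PTFs in Gaussian space. {\em Computational Complexity Conference}, 2022.

\bibitem{kurkova} V. K\r{u}rkov\'a. Theoretical lower bounds on the robustness of deep ReLU networks. arXiv:2602.18674, 2026.

\bibitem{lezeau} P. Lezeau and M. Lotz. Tubular neighbourhoods of Pfaffian sets and applications to neural networks. arXiv:2607.08370, 2026.

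\bibitem{lotz} M. Lotz. On the volume of tubular neighborhoods of real algebraic varieties. {\em Proc. Amer. Math. Soc.} 143, 2015.

\bibitem{montufar} G. Mont\'ufar, R. Pascanu, K. Cho and Y. Bengio. On the number of linear regions of deep neural networks. {\em NeurIPS}, 2014.

\bibitem{renegar} J. Renegar. On the efficiency of Newton's method in approximating all zeros of a system of complex polynomials. {\em Math. Oper. Res.} 12, 1987.

\bibitem{szegedy} C. Szegedy, W. Zaremba, I. Sutskever, J. Bruna, D. Erhan, I. Goodfellow and R. Fergus. Intriguing properties of neural networks. {\em ICLR}, 2014.

\bibitem{telgarsky} M. Telgarsky. Benefits of depth in neural networks. {\em COLT}, 2016.

\bibitem{wongkew} R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. {\em Pacific J. Math.} 159, 1993.

\bibitem{zhang} Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116, 2023.

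\bibitem{zhu} J. J. Zhu. Moving-centre monotonicity formulae for minimal submanifolds and related equations. {\em J. Funct. Anal.} 274, 2018.

\end{thebibliography}

\end{document}
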